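\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{FLoRG-P: Federated Fine-tuning with Low-rank Gram Matrices\\ at a Near-Optimal Rate in Weight Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FLoRG fine-tunes a model across $N$ clients through the Gram matrix of a single $r\times k$ matrix. Its convergence theorem, due to Meng, Tang and Wong, assumes bounded gradients and bounded parameters, scales inversely with the smallest positive eigenvalue of the adapter, and has no speedup in $N$. It also bounds the full gradient, which need not vanish at the best adapter, and as stated it fails on a $2\times2$ example. We replace the full gradient by its counterpart under the rank constraint, the projected-gradient gap. We then give a variant, FLoRG-P, with the same adapter and the same message size, whose average gap over $T$ rounds is
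\[
\tilde{\mathcal O}\Big(\sigma\sqrt{L\Delta/(NT)}+r^{1/3}L\Delta\,T^{-2/3}\Big).
\]
Here $L$ is the smoothness constant, $\Delta$ is the initial loss gap and $\sigma^2$ is the gradient variance. Only logarithms of $r$ and $k$ are hidden. No bound on gradients, parameters, conditioning or data heterogeneity is assumed. The first term is optimal up to these logarithms, even among algorithms that see entire gradient matrices. The original algorithm cannot meet this guarantee, and we prove a corrected bound for it as well.
\end{abstract}

\section{Introduction}
Large language models are commonly adapted to new tasks by low-rank adaptation (LoRA) \cite{hu}, which trains a product of two thin matrices and freezes the rest. When the data are spread over many clients, LoRA is combined with federated learning \cite{mcmahan}. Averaging the two factors separately does not average their products. Meng, Tang and Wong \cite{meng} therefore proposed FLoRG, in which the adapter is one Gram matrix $Q=A^\top A$. The server averages the clients' Gram matrices and recovers a factor by Procrustes alignment.

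The main theorem of \cite{meng}, their Theorem 2, bounds the average squared gradient with respect to the weights. With the best learning rate, the bound has order $1/(\lambda\sqrt T)$, where $\lambda$ is the smallest positive eigenvalue of $Q$ along the run. It leaves two difficulties. First, \emph{the full gradient cannot in general be made small by a low-rank adapter}, so the statement needs correction. Second, \emph{$\lambda$ is not under the user's control}, and it tends to zero whenever the iterates approach a matrix of lower rank. Most other analyses avoid $\lambda$ by bounding the gradient with respect to the factor. That gradient can tend to zero while the weights approach a point that is not stationary.

This leads to the question we study: \emph{Can clients that exchange only $r\times k$ matrices reach stationarity in weight space as fast as full-gradient SGD, whatever the conditioning of the adapter?}

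Our answer rests on one observation. The message of a FLoRG client is the product of an $r\times k$ matrix with its gradient. If the server may choose that matrix, it can search for a small subspace in which a projected-gradient step makes a constant fraction of the available progress. Three issues must be settled: (i) \emph{which measure should replace the full gradient}, (ii) \emph{how to find the subspace from noisy products without paying a power of $r$ or $k$ in the leading term}, and (iii) \emph{whether the resulting rate can be improved}. Our contributions are as follows.
\begin{itemize}
\item We adopt the projected-gradient gap $\Gamma$. It equals the squared gradient when the constraint is inactive, and it controls the factor gradient and the tangential gradient (Lemma 1).
\item We give FLoRG-P and prove the rate stated in the abstract (Theorem 1). This is our main result. It removes $\lambda$, both boundedness assumptions and the residual bias, and it adds linear speedup in $N$.
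\item We prove a lower bound that matches the leading term for every rank (Theorem 2).
\item We show that unmodified FLoRG can fail to reduce $\Gamma$ for every learning rate. We prove that it does reduce the factor gradient, with no dependence on $\lambda$ and with its rank truncation accounted for (Theorem 3).
\end{itemize}

\section{Related Works}
\paragraph{Convergence of LoRA:} Mu and Klabjan \cite{mu} analyzed LoRA gradient descent without bounded factors. Wang, Liu and Lui \cite{wang} sharpened their rate. Under finite variance, they also made the factor gradient at most $\epsilon$ in $\mathcal O(\epsilon^{-8})$ steps of a normalized method. LoRA-TSD \cite{tsd} bounds the tangential part of the gradient. Neither measure detects descent directions orthogonal to the current factors.

\paragraph{Federated Fine-tuning with LoRA:} The analyses of FedRot-LoRA \cite{fedrot} and FedPA-LoRA \cite{fedpa} assume bounded gradients and bounded local factors or updates. The latter obtains a rate $T^{-1/2}$ for the squared factor gradient. Random-subspace methods \cite{peng} control the full gradient, but they leave the set of low-rank adapters and their bound carries the factor $k/r$.

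\paragraph{Optimization under a Rank Constraint:} First-order methods can converge to non-stationary points of lower rank \cite{levin}. Projected gradient descent does not \cite{olikier}, and its mini-batch analysis is classical for convex constraints \cite{ghadimi}. It needs the entire gradient, which takes $\lceil k/r\rceil$ messages of our size. We know of no earlier bound on the projected-gradient gap from rank-$r$ stochastic products that avoids a power of $k$. Our splitting of the gap follows the link, found in \cite{ha}, between fixed points of projected gradient descent and second-order critical points of the factorization.

\paragraph{Tools:} The gap is the quantity in the proximal Polyak--\L ojasiewicz condition of \cite{karimi}. Quartic Gram kernels for mirror descent come from \cite{dragomir}, and the selection among repeated estimates from \cite{hsu}. We also use Oja's iteration \cite{oja}, whose gap-free analyses include \cite{allenzhu,gu}. Bounding determinants of its matrix product as analytic functions of the step size appears in \cite{onlinepca}, and complex interpolation of matrix products in \cite{sutter}. We claim no novelty for this technique, and we prove the variant that we need.

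\section{Methodology}
\subsection{FLoRG and the Stationarity Measure}
Norms and inner products are Frobenius unless marked, and $\sym(X)=(X+X^\top)/2$. Client $n\in\{1,\dots,N\}$ has loss $f_n(W)=\E F_n(W;\xi_n)$, and $f=\frac1N\sum_nf_n$. As in \cite{meng}, we fix $W^0$ and matrices with $\mathbf L^\top\mathbf L=\mathbf R\mathbf R^\top=I_k$. For $1\le r\le k$ and symmetric $Q$, put
\[
\cC=\{A^\top A: A\in\mathbb R^{r\times k}\},\qquad g(Q)=f(W^0+\mathbf LQ\mathbf R),\qquad M(Q)=\nabla g(Q)=\sym(\mathbf L^\top\nabla f\,\mathbf R^\top).
\]
Let $\hat M_n=\sym(\mathbf L^\top\nabla F_n\mathbf R^\top)$ be the stochastic gradient of client $n$. The gradient with respect to the factor is $\nabla_Af=2AM$.

In one round of FLoRG, client $n$ returns $A_n=A-2\eta A\hat M_n$. The server writes $\frac1N\sum_nA_n^\top A_n=\tilde A^\top\tilde A$, with $\tilde A$ of full row rank. It computes a thin SVD $A\tilde A^\top=U\Sigma V^\top$ and sets $A^+=UV^\top\tilde A$.

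Both examples below use $k=2$, $r=1$, $\mathbf L=\mathbf R=I$, $W^0=0$, exact gradients and the initial factor $(1,0)$.

\medskip\noindent\textbf{Example 1.} Let $f_n(W)=\frac12\|W-I\|^2$. The factor gradient is zero, so FLoRG stays at $\diag(1,0)$, which minimizes $g$ over $\cC$. The left side of Theorem 2 of \cite{meng} equals $1$. Its right side tends to $0$ as $T\to\infty$, because $\lambda=1$ and the bias and drift terms vanish. The faulty step is the inequality $A^\top A\succeq\lambda I$ in the proof of their Lemma 1. Since $\|\nabla f\|\ge1$ on all of $\cC$, no algorithm for this adapter could satisfy that conclusion.

\medskip
We therefore use the \emph{projected-gradient gap}. With $L$ the smoothness constant and $c=2200L$, define
\begin{equation}\label{gap}
\Gamma(Q)=2c\max_{Y\in\cC}\Big\{-\langle M(Q),Y-Q\rangle-\frac c2\|Y-Q\|^2\Big\},\qquad Q\in\cC.
\end{equation}
Completing the square gives $\Gamma=\|M\|^2-c^2\operatorname{dist}(Q-M/c,\cC)^2$. Hence $0\le\Gamma\le\|M\|^2$, with equality on the right when the gradient step is feasible. Moreover, $\Gamma(Q)=0$ exactly when $Q$ is a projection of $Q-M/c$ onto $\cC$. By smoothness, this holds at every minimizer of $g$ over $\cC$.

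\medskip\noindent\textbf{Example 2.} Let $f_n(W)=\frac12\|W-\diag(0,1)\|^2$. For any learning rates, the iterates of FLoRG have the form $Q=\diag(q,0)$, with $M=\diag(q,-1)$. The choices $Y=(1-1/c)Q$ and $Y=\diag(0,1/c)$ give $\Gamma\ge\max\{q^2,1-c^2q^2\}\ge1/(1+c^2)$ in every round. For a constant $\eta\le1/4$ we have $q\to0$, so $\nabla_Af\to0$ while $\Gamma\to1$.

\subsection{FLoRG-P}
Example 2 shows that the algorithm must change. In a \emph{probe}, the server sends $U\in\mathbb R^{r\times k}$ and client $n$ returns $U\hat M_n$, evaluated at the current model. The server averages the replies and obtains $U\hat M$, where $\hat M=\frac1N\sum_n\hat M_n$. The reply is the gradient at $B=0$ of
\[
B\mapsto F_n\big(W^0+\mathbf L(Q+\sym(B^\top U))\mathbf R;\xi_n\big).
\]
So a probe takes one round, one backward pass through a zero-initialized adapter, and one $r\times k$ message each way. For $U=A$ it is the FLoRG message. A complex $U$ takes two rounds, which share a mini-batch. All other mini-batches are independent.

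With $L,\Delta,\sigma$ as in Section 3.3, set $\nu=\sigma/\sqrt N$, $\ell=\lceil\ln(er)\rceil$, $\Lambda=\ln(ek)$, $G=\sqrt{8L\Delta}$ and
\begin{equation}\label{m}
m=\Big\lceil\max\Big\{2\nu\sqrt{\Lambda T/(L\Delta)},\ (r\Lambda^2T)^{1/3}\Big\}\Big\rceil.
\end{equation}
The rounds are grouped into stages of length $23\ell m$. The model $Q=A^\top A$ is fixed during a stage, which consists of three steps.

\paragraph{(i) Factor Search:} For $D\in\mathbb R^{r\times k}$, let
\[
\Phi(D)=\|A^\top D\|^2+\|D^\top D\|^2,\qquad h(D)=mL\Phi(D)+G\|D\|^2,
\]
and let $B_h(D',D)=h(D')-h(D)-\langle\nabla h(D),D'-D\rangle$. Start from $D_0=0$. For $i=1,\dots,m$, probe with $A+D_{i-1}$ and solve the strongly convex problem
\begin{equation}\label{md}
D_i=\arg\min_D\big\{2\langle(A+D_{i-1})\hat M_i,D\rangle+136L\Phi(D)+B_h(D,D_{i-1})\big\}.
\end{equation}
Here $\hat M_i$ is the averaged gradient of the $i$-th probe. Keep one of $D_1,\dots,D_m$, chosen uniformly. The first probe is $A$ itself, so it also tells the clients the current model.

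\paragraph{(ii) Spectral Search:} For each $b=0,\dots,\ell-1$, make the following run with
\[
\eta=\min\big\{1/(4G),\ 2^b\sqrt{\Lambda/m}/\nu\big\},
\]
where the second entry is $+\infty$ if $\nu=0$. Draw $\varphi\in(-\pi/2,\pi/2)$ with density $\frac12\cos\varphi$, and put $w=\frac12(1+\ii\tan\frac\varphi2)$. Let $\mathrm{GS}$ denote Gram--Schmidt orthonormalization of the rows. Let $U_0$ be $\mathrm{GS}$ of a standard complex Gaussian $r\times k$ matrix, and iterate
\[
U_i=\mathrm{GS}\big(U_{i-1}-w\eta\,U_{i-1}\hat M_i\big),\qquad i=1,\dots,m.
\]
This is well defined because $w$ is almost surely not real. Keep one of $U_0,\dots,U_{m-1}$, chosen uniformly.

\paragraph{(iii) Aggregation and Projection:} Let $\cU\subseteq\mathbb R^k$ be spanned by the rows of $A$ and by the real and imaginary parts of the rows of all kept matrices. Then $r\le\dim\cU\le4r\ell$. Let the rows of $B$ be an orthonormal basis of $\cU$, split into at most $4\ell$ blocks of at most $r$ rows. Probe each block $m$ times, average, multiply by $B^\top$ and symmetrize. This estimates $BMB^\top$.

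Form five independent estimates. Let $\tilde M$ be the one around which the smallest ball contains three of the five. The next model is
\begin{equation}\label{proj}
Q^+=B^\top\big[BQB^\top-\tilde M/(2L)\big]_r^+B,
\end{equation}
where $[\cdot]_r^+$ keeps the positive parts of the $r$ largest eigenvalues. Any $r\times k$ factor of $Q^+$ may serve as the next $A$.

\medskip
The three steps use at most $m+2\ell m+20\ell m\le23\ell m$ rounds, and any remaining rounds are idle. The server never needs to form a $k\times k$ matrix.

\subsection{Theoretical Analysis}
Let $Q^t$ be the model in force in round $t$. The initial model $Q^1\in\cC$ is arbitrary and may be zero.

\medskip\noindent\textbf{Assumption 1.} (Smoothness) \textit{The function $f$ is continuously differentiable, and $f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\frac L2\|W'-W\|^2$ for all $W,W'$. Also $f\ge f^\star$ and $g(Q^1)-f^\star\le\Delta$, where $\Delta>0$.}

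\medskip\noindent\textbf{Assumption 2.} (Finite Variance) \textit{The stochastic gradients are unbiased. For every $n$, every $Q\in\cC$ and every $U\in\mathbb R^{r\times k}$ with orthonormal rows, $\E\|U(\hat M_n-\E\hat M_n)\|^2\le\sigma^2$.}

\medskip
Assumption 2 follows from the usual bound $\E\|\nabla F_n-\nabla f_n\|^2\le\sigma^2$, and it concerns only $r$ rows of the noise. Nothing is assumed about the differences between clients. The first lemma relates $\Gamma$ to the usual measures, and it is proved in Appendix A.1.

\medskip\noindent\textbf{Lemma 1.} \textit{Let $Q=A^\top A\ne0$. Let $P$ project onto its range, let $\lambda$ be its smallest positive eigenvalue, and put $\tau=\|M\|_\op/c$. Then}
\[
\|AM\|^2\le2(\|Q\|_\op+\tau)\,\Gamma(Q),\qquad\|PM\|^2\le2(1+\tau/\lambda)\,\Gamma(Q).
\]
\textit{For any $Q\in\cC$ of rank less than $r$, we also have $(\lambda_{\max}(-M))_+^2\le\Gamma(Q)$.}

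\medskip
The next three lemmas describe one stage started at a fixed $Q$. Let $\cC_\cU$ be the set of matrices in $\cC$ with range in $\cU$, and define
\[
\cV=\max_{Y\in\cC_\cU}\Big\{-\langle M,Y-Q\rangle-\frac{3L}2\|Y-Q\|^2\Big\}\ge0,\qquad
\kappa=\sup_D\big\{-\langle M,D^\top D\rangle-16L\Phi(D)\big\}.
\]
Thus $\cV$ is the progress available inside $\cU$, and $\kappa$ measures the negative curvature of the factorized problem. Step (i) captures the gap up to $\kappa$, and step (ii) captures $\kappa$. The proofs are in Appendices A.2--A.4.

\medskip\noindent\textbf{Lemma 2.} \textit{If $\|M\|_\op\le G$, then $\displaystyle\frac{\Gamma(Q)}{2c}\le\E\cV+\kappa+\frac{3\nu^2}{2Lm}+\frac{rG^2}{4Lm^2}$.}

\medskip\noindent\textbf{Lemma 3.} \textit{If $\|M\|_\op\le G$, then $\displaystyle\kappa\le\E\cV+\frac{100\ell\Lambda\nu^2}{Lm}+\frac{256r\Lambda^2G^2}{Lm^2}$.}

\medskip\noindent\textbf{Lemma 4.} \textit{Let $e=\|\tilde M-BMB^\top\|^2$ and $v=80\ell\nu^2/m$. For every $Q\in\cC$, we have $g(Q^+)\le g(Q)-\cV+e/L$ and $\E e^3\le v^3$.}

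\medskip
We can now state the main result, which is proved in Appendix A.5.

\medskip\noindent\textbf{Theorem 1.} (Convergence Rate of FLoRG-P) \textit{There is an absolute constant $C$ such that, under Assumptions 1 and 2 and for all $N,T\ge1$,}
\begin{equation}\label{main}
\frac1T\sum_{t=1}^T\E\,\Gamma(Q^t)\le C\ln(er)\Bigg[\underbrace{\sigma\sqrt{\frac{L\Delta\ln(ek)}{NT}}}_{\text{Statistical term}}+\underbrace{L\Delta\Big(\frac{r\ln^2(ek)}{T^2}\Big)^{1/3}}_{\text{Subspace search term}}\Bigg].
\end{equation}
\textit{Moreover, $\E g(Q^t)\le g(Q^1)+\Delta$ for every $t\le T$.}

\medskip
Both terms vanish as $T$ grows, and neither involves the spectrum or the norm of the adapter. The statistical term dominates once $T\ge r^2\Lambda(NL\Delta/\sigma^2)^3$. From then on, $\tilde{\mathcal O}(L\Delta\sigma^2/(N\epsilon^4))$ rounds give an average gap of at most $\epsilon^2$. This is the complexity of unconstrained mini-batch SGD with entire gradients.

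In the bounded setting of \cite{meng}, Lemma 1 turns \eqref{main} into the rate $\tilde{\mathcal O}((NT)^{-1/2}+T^{-2/3})$ for the squared factor gradient. The same holds for $\|PM\|^2$ when $\lambda$ is bounded below. The next theorem, proved in Appendix A.6, shows that the statistical term is necessary.

\medskip\noindent\textbf{Theorem 2.} (Lower Bound) \textit{There is an absolute constant $c_1>0$ with the following property. For all $r,N,T\ge1$ and $L,\Delta,\sigma>0$ with $\sigma^2\le c_1NTL\Delta$, there is a dimension $k$ such that every randomized algorithm that sees at most $NT$ entire stochastic gradients and outputs $\hat Q\in\cC$ has, on some instance satisfying Assumptions 1 and 2,}
\[
\E g(\hat Q)>g(Q^1)+\Delta\qquad\text{or}\qquad\E\,\Gamma(\hat Q)\ge c_1\sigma\sqrt{L\Delta/(NT)}.
\]

Finally, we correct the guarantee for the original algorithm. The proof in \cite{meng} treats the alignment as preserving the averaged Gram matrix, which is impossible when that matrix has rank above $r$. Appendix A.7 bounds the part that is lost.

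\medskip\noindent\textbf{Theorem 3.} (Convergence Rate of FLoRG) \textit{Suppose that Assumption 1 holds and the gradients are unbiased. As in \cite{meng}, suppose that $\E\|\nabla_AF_n\|^2\le\psi$ and $\|A^t\|\le C_A$ at all iterates. Let $G_A=\max\{\|M(Q)\|_\op:Q\in\cC,\ \Tr Q\le C_A^2\}$. For every $\eta>0$, unmodified FLoRG satisfies}
\[
\frac1T\sum_{t=1}^T\E\|\nabla_Af(A^t)\|^2\le\frac\Delta{\eta T}+2\eta\psi\,(G_A+LC_A^2).
\]

Since $4\lambda\|PM\|^2\le\|\nabla_Af\|^2$, this gives the rate $1/(\lambda\sqrt T)$ of \cite{meng} for the part $PM$ of the gradient. By Example 2, it cannot be extended to $\Gamma$.

\section{Conclusion}
We showed that federated fine-tuning with a low-rank Gram adapter can reach stationarity in weight space at the statistically optimal rate, up to logarithms, using only $r\times k$ messages. The guarantee needs only smoothness, a lower bound on the loss and finite variance. It is a guarantee for FLoRG-P, since the original update cannot satisfy it. The method uses full participation and known values of $L$, $\Delta$ and $\sigma$. Its constants are large, and we have not tested it experimentally. We do not know whether the term $T^{-2/3}$ can be reduced to $T^{-1}$ without a power of $k$.

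\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z. Allen-Zhu and Y. Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. FOCS, 2017.
\bibitem{tsd} D. Andriianov, A. Veprikov and A. Beznosikov. LoRA-TSD: Tangent-space spectral descent for LoRA via Muon-style updates. arXiv:2609.02734.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023. arXiv:1912.02365.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{dragomir} R.-A. Dragomir, A. d'Aspremont and J. Bolte. Quartic first-order methods for low-rank minimization. \emph{J. Optim. Theory Appl.}, 2021.
\bibitem{ge} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. ICML, 2017.
\bibitem{ghadimi} S. Ghadimi, G. Lan and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Math. Program.}, 2016.
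\bibitem{gu} A. Gu, S. Kumar, K. Tian and C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508.
\bibitem{ha} W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.}, 2020.
\bibitem{hsu} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{hu} E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
\bibitem{fedpa} J. Jeon, R. E. Ali, D. Kwon, M. Her, J. Kim and J. So. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381.
\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. ECML PKDD, 2016.
\bibitem{levin} E. Levin, J. Kileel and N. Boumal. Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy. \emph{Math. Program.}, 2023.
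\bibitem{mcmahan} B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{meng} C. Meng, M. Tang and V. W. S. Wong. FLoRG: Federated fine-tuning with low-rank Gram matrices and Procrustes alignment. arXiv:2602.17095.
\bibitem{mu} S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. ICML, 2026. arXiv:2512.18248.
\bibitem{onlinepca} \emph{Nearly optimal online PCA with linear memory}. arXiv:2612.21107.
\bibitem{oja} E. Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.}, 1982.
\bibitem{olikier} G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.
\bibitem{peng} H. Peng, H. Yu, X. Li and Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746.
\bibitem{sutter} D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. \emph{Comm. Math. Phys.}, 2017.
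\bibitem{wang} R. Wang, C. Liu and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975.
\bibitem{fedrot} H. Zhang, D. Kim, S. Cha and H. Vikalo. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. arXiv:2602.23638.
\end{thebibliography}

\appendix
\section{Appendix}
We record two facts. The map $Q\mapsto\mathbf LQ\mathbf R$ is an isometry, so $g$ inherits the quadratic upper bound of Assumption 1. Evaluating it at $Q-M/L$ gives
\begin{equation}\label{grad}
\|M(Q)\|^2\le2L\big(g(Q)-f^\star\big).
\end{equation}
Next, let $\Xi=\hat M-M$. By Assumption 2 and the independence of the clients, the $r$ largest eigenvalues of $\E\Xi^2$ sum to at most $\nu^2$. In particular $\E\|\Xi\|^2<\infty$, and
\begin{equation}\label{noise}
\E\|X\Xi\|^2\le\nu^2\quad\text{for every real or complex $X$ with at most $r$ orthonormal rows.}
\end{equation}
Throughout, $Y_D=(A+D)^\top(A+D)$.

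\subsection{Proof of Lemma 1}
We may assume $M\neq0$. Put $S=AA^\top+\tau I$, $\omega=\|S^{-1/2}AM\|^2$, $t=1/(4c)$ and $D=-tS^{-1}AM$. Then
\[
\langle AM,D\rangle=-t\omega,\qquad\|D\|^2\le t^2\omega/\tau,\qquad\|A^\top D\|\le t\sqrt\omega.
\]
Since $\|S^{-1}A\|_\op\le1/(2\sqrt\tau)$, we also have $\|D\|_\op\le\sqrt\tau/8$. Hence $\langle M,D^\top D\rangle\le ct^2\omega$ and $\|D^\top D\|\le t\sqrt\omega/8$, so $\|Y_D-Q\|^2\le6t^2\omega$. Taking $Y=Y_D$ in \eqref{gap} gives
\[
\Gamma\ge2c\,(2t-4ct^2)\,\omega=\omega/2.
\]
Write $Q=\sum_is_iv_iv_i^\top$ with $s_i>0$ and orthonormal $v_i$. Then $\omega=\sum_i\frac{s_i}{s_i+\tau}\|Mv_i\|^2$, and the first two claims follow. For the last claim, let $u$ be a unit eigenvector of $-M$ with eigenvalue $\mu>0$, and take $Y=Q+(\mu/c)uu^\top$. \hfill$\square$

\subsection{Proof of Lemma 2}
\emph{Step 1: $\Phi$ is comparable to the distance in weight space.} For every $D$,
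\begin{equation}\label{up}
\|Y_D-Q\|^2\le(2\|A^\top D\|+\|D^\top D\|)^2\le5\Phi(D).
\end{equation}
Conversely, let $Y\in\cC$. By Procrustes alignment, $Y=Y_D$ for some $D$ with $(A+D)A^\top$ symmetric and positive semidefinite. The following computation is a variant of one in \cite{ge}. Put $S=AA^\top$, $H=DA^\top$ and $F=DD^\top$, so that $H$ is symmetric and $S+H\succeq0$. Then
\begin{align}
\|Y-Q\|^2&=2\Tr(SF)+2\|H\|^2+4\Tr(HF)+\|F\|^2\nonumber\\
&=\tfrac14\Tr(SF)+\tfrac74\Tr((S+H)F)+\big(2\|H\|^2+\tfrac94\Tr(HF)+\|F\|^2\big)\nonumber\\
&\ge\tfrac14\Tr(SF)+\big(1-\tfrac{81}{128}\big)\|F\|^2\ \ge\ \tfrac14\Phi(D).\label{low}
\end{align}

\emph{Step 2: the kernel.} Note that $\|D^\top D\|=\|DD^\top\|$. The Bregman divergence of $\|DD^\top\|^2$ from $D$ to $D+J$ equals $2\|D^\top J\|^2+\|DJ^\top+JD^\top+JJ^\top\|^2$. Thus $\Phi$ is convex. Since $(x+y)^2\le\frac32(x^2+2y^2)$, we get
\begin{equation}\label{breg}
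B_h(D+J,D)\ge\tfrac23mL\|(A+D)^\top J\|^2+G\|J\|^2.
\end{equation}
Convexity and $\Phi(\pm2D)\le16\Phi(D)$ give $\Phi(D-D')\le8\Phi(D)+8\Phi(D')$.

Comparing $D_i$ with $D_{i-1}$ in \eqref{md} and using \eqref{breg} gives
\[
136L\Phi(D_i)\le136L\Phi(D_{i-1})+3\|\hat M_i\|^2/(2mL).
\]
So $\E\|D_i\|^4<\infty$, and all expectations below are finite.

\emph{Step 3: one iteration.} Let $Y_*$ attain the maximum in \eqref{gap}, and choose $D_*$ for it as in Step 1. Put $q(D)=\langle M,Y_D-Q\rangle$. Fix $i$ and write $X=A+D_{i-1}$, $J=D_i-D_{i-1}$, $J_*=D_*-D_{i-1}$ and $\Xi_i=\hat M_i-M$. The function $q$ is quadratic, with gradient $2XM$ at $D_{i-1}$. Therefore
\[
q(D_i)-q(D_*)=2\langle X\hat M_i,D_i-D_*\rangle-2\langle X\Xi_i,J\rangle+2\langle X\Xi_i,J_*\rangle+\langle M,J^\top J\rangle-\langle M,J_*^\top J_*\rangle.
\]
The optimality condition for \eqref{md} gives the three-point inequality
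\[
2\langle X\hat M_i,D_i-D_*\rangle+136L\big(\Phi(D_i)-\Phi(D_*)\big)\le B_h(D_*,D_{i-1})-B_h(D_*,D_i)-B_h(D_i,D_{i-1}).
\]
Let $P_X$ project onto the row space of $X$. Then $\langle X\Xi_i,J\rangle=\langle P_X\Xi_i,X^\top J\rangle$. By \eqref{breg} and $\|M\|_\op\le G$,
\[
-2\langle X\Xi_i,J\rangle+\langle M,J^\top J\rangle-B_h(D_i,D_{i-1})\le\frac{3\|P_X\Xi_i\|^2}{2mL}.
\]
By \eqref{noise}, the right side has mean at most $3\nu^2/(2mL)$. The term $\langle X\Xi_i,J_*\rangle$ has mean zero. Finally,
\[
-\langle M,J_*^\top J_*\rangle\le\kappa+16L\Phi(J_*)\le\kappa+128L\Phi(D_*)+128L\Phi(D_{i-1}).
\]

\emph{Step 4: averaging.} Combine these bounds and average over $i$. Use $\Phi(D_0)=0$ and $B_h(D_*,0)=h(D_*)$. For the kept matrix $D$ we obtain
\[
\E\big[q(D)+8L\Phi(D)\big]\le q(D_*)+265L\Phi(D_*)+\frac Gm\|D_*\|^2+\kappa+\frac{3\nu^2}{2mL}.
\]
Since $Y_D\in\cC_\cU$, inequality \eqref{up} shows that the left side is at least $-\E\cV$. Since $\|D_*\|^2\le\sqrt r\|D_*^\top D_*\|$, we have
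\[
\frac Gm\|D_*\|^2\le L\Phi(D_*)+\frac{rG^2}{4Lm^2}.
\]
By \eqref{low}, $266L\Phi(D_*)\le\frac c2\|Y_*-Q\|^2$. Hence $q(D_*)+266L\Phi(D_*)\le-\Gamma(Q)/(2c)$, and the lemma follows. \hfill$\square$

\subsection{Proof of Lemma 3}
Let $Z=-M$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of its compression to $\cU$. We first prove that, for $j\le r$ with $\mu_j\ge0$,
\begin{equation}\label{oja}
\E\sum_{i\le j}\hat\mu_i\ge\frac34\sum_{i\le j}\mu_i-\delta_j,\qquad\delta_j=5\nu\sqrt{\frac{j\Lambda}m}+\frac{8G\Lambda j}m.
\end{equation}

\emph{Step 1: growth of volumes.} Consider one run, and put $S=\sum_{i\le j}\mu_i$ and $Z_i=-\hat M_i$. For $w\in\mathbb C$, let $\Pi(w)=(I+w\eta Z_1)\cdots(I+w\eta Z_m)$. Write $\vol(X)=\det(XX^*)^{1/2}$.

Let $X$ have $j$ orthonormal rows, and let $w$ be non-real with $|w|^2\le\re w$. The inequality $\ln\det H\le\Tr(H-I)$ for $H\succ0$ gives
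\begin{equation}\label{volstep}
\ln\vol\big(X(I+w\eta Z_i)\big)\le\eta\,(\re w)\Big[\Tr(XZ_iX^*)+\frac\eta2\|XZ_i\|^2\Big].
\end{equation}
Since $\eta G\le1/4$, we have $\frac\eta2Z^2\preceq\frac18(2Z_+-Z)$, where $Z_+$ is the positive part of $Z$. Also $\Tr(XZ_+X^*)\le S$. So by \eqref{noise}, if $X$ is independent of $Z_i$, the bracket in \eqref{volstep} has conditional mean at most
\begin{equation}\label{bracket}
\beta-\tfrac78\big(S-\Tr(XZX^*)\big)\le\beta,\qquad\text{where }\beta=\tfrac98S+\tfrac12\eta\nu^2.
\end{equation}
Starting from any $X$, the quantity $\ln\vol(X\Pi(w))$ is the sum of the left sides of \eqref{volstep} along the Gram--Schmidt recursion.

\emph{Step 2: Carleman's inequality.} Let the rows of $V$ be orthonormal eigenvectors of $Z$ for $\mu_1,\dots,\mu_j$, and put
\[
p(z)=\det\big(V\,\Pi(z/(1+z))\,V^\top\big).
\]
This function is holomorphic for $\re z>-1$ and real on the real axis. It has $p(0)=1$ and $p'(0)=\eta\sum_i\Tr(VZ_iV^\top)$, so $\E p'(0)=\eta mS$. For any function with the first three properties, Carleman's formula on the right half of the unit disc \cite[Section 1.2]{boas} gives
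\begin{equation}\label{carleman}
p'(0)\le\frac2\pi\int_{-\pi/2}^{\pi/2}\ln|p(e^{\ii\varphi})|\cos\varphi\,d\varphi+\frac2\pi\int_0^1\ln|p(\ii y)|\,(y^{-2}-1)\,dy.
\end{equation}
Here the nonnegative contribution of the zeros has been dropped. Equivalently, bound the subharmonic function $\ln|p|$ at $t>0$ by its Poisson integral, divide by $t$, and let $t\to0$.

Put $w=z/(1+z)$. For $z=\ii y$ we have $\re w=|w|^2=y^2/(1+y^2)$. For $z=e^{\ii\varphi}$, the number $w$ is the one used by the algorithm, and $|w|^2\le\re w=1/2$. In both cases $|p(z)|\le\vol(V\Pi(w))$. By \eqref{volstep}, $\ln|p(z)|$ is then at most $\re w$ times an integrable random variable that does not depend on $z$. So Tonelli's theorem lets us take expectations inside both integrals.

By Step 1, the second term of \eqref{carleman} has mean at most
\[
\eta m\beta\cdot\frac2\pi\int_0^1\frac{1-y^2}{1+y^2}\,dy=\Big(1-\frac2\pi\Big)\eta m\beta.
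\]

For the first term, let $X_i$ be the first $j$ rows of $U_i$. These follow the Gram--Schmidt recursion from $X_0$. Let $\Omega$ be the first $j$ rows of the initial Gaussian matrix, and let the columns of $O$ be the top $j$ left singular vectors of $\Pi(w)$. Since $|p|$ is at most the product of the top $j$ singular values of $\Pi(w)$,
\[
\vol(X_0\Pi(w))\ge|\det(X_0O)|\,|p(z)|=\frac{|\det(\Omega O)|}{\vol(\Omega)}\,|p(z)|.
\]
The matrix $\Omega$ is independent of $O$. Thus $|\det(\Omega O)|^2$ is distributed as a product of $\mathrm{Gamma}(i,1)$ variables, $i=1,\dots,j$, each of whose logarithms has mean at least $-1$. By Hadamard's and Jensen's inequalities, $\E\ln\vol(\Omega)^2\le j\ln k$. Hence
\[
\E\ln|p(z)|\le\E\ln\vol(X_0\Pi(w))+j\Lambda/2.
\]
Let $\rho=\frac1m\sum_{i<m}\E\Tr(X_iZX_i^*)$, where the mean includes $\varphi$. By \eqref{bracket} and the choice of the density of $\varphi$, the first term of \eqref{carleman} has mean at most
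\[
\frac2\pi\Big[\eta m\big(\beta-\tfrac78(S-\rho)\big)+j\Lambda\Big].
\]
Adding the two bounds and dividing by $\eta m$ gives $S\le\beta-\frac7{4\pi}(S-\rho)+\frac{2j\Lambda}{\pi\eta m}$. Therefore
\[
S-\rho\le\frac\pi{14}S+\frac{2\pi}7\eta\nu^2+\frac{8j\Lambda}{7\eta m}\le\frac S4+\eta\nu^2+\frac{2j\Lambda}{\eta m}.
\]
Choose the run $b=\lfloor\log_4j\rfloor\le\ell-1$, so that $\sqrt j/2<2^b\le\sqrt j$. The last two terms then sum to at most $\delta_j$. The rows of the kept matrix lie in the complexification of $\cU$, so Ky Fan's principle gives $\rho\le\E\sum_{i\le j}\hat\mu_i$. This proves \eqref{oja}.

\emph{Step 3: exchanging directions.} Write $Q=\sum_{i\le r}s_iv_iv_i^\top$, with $0\le s_1\le\dots\le s_r$ and orthonormal $v_i$. The indices $i\le r$ with $\mu_i>16Ls_i$ form an initial segment $\{1,\dots,j\}$. Put $x^2=\sum_{i\le j}\mu_i^2$.

If $DD^\top$ has eigenvalues $d_1\ge\dots\ge d_r$, the trace inequalities of von Neumann give $\langle Z,D^\top D\rangle\le\sum_i\mu_id_i$ and $\|A^\top D\|^2\ge\sum_is_id_i$. Thus
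\begin{equation}\label{kappa}
\kappa\le\sum_{i\le r}\max_{d\ge0}\big\{(\mu_i-16Ls_i)d-16Ld^2\big\}\le\frac{x^2}{64L}.
\end{equation}
If $j=0$ we are done. Otherwise, let $u_i\in\cU$ be orthonormal eigenvectors of the compression for $\hat\mu_i$, and set
\[
Q_{\rm in}=\frac1{4L}\sum_{i\le j}\mu_iu_iu_i^\top,\qquad Q_{\rm out}=\sum_{i\le j}s_iv_iv_i^\top,\qquad Y=Q-Q_{\rm out}+Q_{\rm in}\in\cC_\cU.
\]
For $i\le j$ we have $s_i\le s_j\le\mu_i/(16L)$. Hence
\[
\langle Z,Q_{\rm out}\rangle\le s_j\sum_{i\le j}\mu_i\le\frac{x^2}{16L},\qquad\|Y-Q\|^2\le\|Q_{\rm in}\|^2+\|Q_{\rm out}\|^2\le\frac{17x^2}{256L^2}.
\]
It follows that $L\cV\ge\frac14\sum_{i\le j}\mu_i\hat\mu_i-\frac{83}{512}x^2$.

The weights $\mu_1,\dots,\mu_j$ are positive and nonincreasing. Summation by parts in \eqref{oja}, followed by Cauchy--Schwarz, gives $\E\sum_{i\le j}\mu_i\hat\mu_i\ge\frac34x^2-x\delta$, where
\[
\delta^2=\sum_{i\le r}(\delta_i-\delta_{i-1})^2\le\frac{50\ell\Lambda\nu^2}m+\frac{128r\Lambda^2G^2}{m^2}.
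\]
Here we used $\sqrt i-\sqrt{i-1}\le1/\sqrt i$ and $\sum_{i\le r}1/i\le\ell$. We conclude that
\[
L\,\E\cV\ge\frac{13}{512}x^2-\frac{x\delta}4\ge\frac{x^2}{64}-2\delta^2.
\]
Together with \eqref{kappa}, this proves the lemma. \hfill$\square$

\subsection{Proof of Lemma 4}
Put $M'=B^\top\tilde MB$. By \eqref{proj}, $Q^+$ minimizes $\langle M',Y-Q\rangle+L\|Y-Q\|^2$ over $Y\in\cC_\cU$. For every such $Y$,
\[
|\langle M'-M,Y-Q\rangle|\le\sqrt e\,\|Y-Q\|\le\frac e{2L}+\frac L2\|Y-Q\|^2.
\]
Using smoothness, and this bound at $Q^+$ and at $Y$, we get
\[
g(Q^+)-g(Q)\le\langle M',Q^+-Q\rangle+L\|Q^+-Q\|^2+\frac e{2L}\le\langle M,Y-Q\rangle+\frac{3L}2\|Y-Q\|^2+\frac eL.
\]
Minimizing over $Y$ proves the first claim.

Given $\cU$, the five estimates are independent. By \eqref{noise}, each has mean squared error at most $4\ell\nu^2/m$. Let $\gamma$ be the third smallest of the five errors. Three estimates lie within $\gamma$ of the true value, so the selected ball has radius at most $2\gamma$. That ball contains one of these three, so $\sqrt e\le3\gamma$.

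Now $\gamma^6$ is at most the sum, over the ten triples of estimates, of the product of their squared errors. Thus $\E e^3\le3^6\cdot10\,(4\ell\nu^2/m)^3\le v^3$. \hfill$\square$

\subsection{Proof of Theorem 1}
Let $K=\lceil T/(23\ell m)\rceil$. Index $Q_s,M_s,\cV_s,e_s$ by the stage $s\le K$, and complete the last stage for the purpose of the analysis. Let $\E_s$ denote expectation given the history before stage $s$. By \eqref{m},
\[
(K-1)v\le\frac{80T\nu^2}{23m^2}\le L\Delta.
\]
Lemma 4 gives $\E_se_s\le v$ and $\E_se_s^2\le v^2$. Summing its descent inequality yields
\begin{equation}\label{sum}
\E g(Q_s)\le g(Q^1)+\Delta\quad(s\le K),\qquad\frac1K\sum_{s\le K}\E\cV_s\le\frac\Delta K+\frac vL.
\end{equation}
The first of these is the second claim of the theorem.

We next handle the stages in which the gradient exceeds $G$. The martingale $X_s=\sum_{u<s}(e_u-\E_ue_u)$ satisfies $\E X_s^2\le(K-1)v^2\le vL\Delta$. By Lemma 4, $g(Q_s)-f^\star\le2\Delta+X_s/L$. So \eqref{grad} gives $\|M_s\|^2\le4L\Delta+2X_s$. If $\|M_s\|^2>G^2=8L\Delta$, then $X_s>2L\Delta$, and
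\[
\Gamma(Q_s)\le\|M_s\|^2\le4X_s\le\frac{2X_s^2}{L\Delta}.
\]
This event therefore contributes at most $2v$ to $\E\Gamma(Q_s)$.

If $\|M_s\|\le G$, Lemmas 2 and 3 give
\[
\frac{\Gamma(Q_s)}{2c}\le2\,\E_s\cV_s+\frac{102\ell\Lambda\nu^2}{Lm}+\frac{257r\Lambda^2G^2}{Lm^2}.
\]
Since $\cV_s\ge0$, combining the two cases with \eqref{sum} shows that, for an absolute constant $C'$,
\[
\frac1K\sum_{s\le K}\E\Gamma(Q_s)\le C'\Big(\frac{\ell mL\Delta}T+\frac{\ell\Lambda\nu^2}m+\frac{r\Lambda^2L\Delta}{m^2}\Big).
\]
The integer $m$ lies between the maximum in \eqref{m} and twice that maximum. So each of the three terms is at most an absolute constant times
\[
\ell\big[\nu\sqrt{\Lambda L\Delta/T}+L\Delta(r\Lambda^2/T^2)^{1/3}\big].
\]
Each stage occupies at most a fraction $2/K$ of the $T$ rounds, and $\ell\le2\ln(er)$. This proves \eqref{main}. \hfill$\square$

\subsection{Proof of Theorem 2}
We use Theorem 3 of \cite{arjevani}, which provides absolute constants $a_1,a_2>0$ with the following property. For all $L',\Delta,\sigma>0$ and $\epsilon\le a_1\sqrt{L'\Delta}$, there are a dimension $d$ and an unbiased gradient oracle of variance at most $\sigma^2$ such that every randomized algorithm with fewer than $a_2L'\Delta\sigma^2/\epsilon^4$ queries has $\E\|\nabla F(\hat x)\|>\epsilon$ for some $F:\mathbb R^d\to\mathbb R$. This $F$ has an $L'$-Lipschitz gradient and satisfies $F(0)-\inf F\le\Delta$. The output $\hat x$ counts as a query. By Section 5 of \cite{arjevani}, the oracle may be taken to be the gradient of a sample loss.

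Take $L'=L/2$ and $\epsilon^4=a_2L\Delta\sigma^2/(8NT)$. If $c_1$ is small enough, then $\epsilon\le a_1\sqrt{L'\Delta}$, and $NT+1$ queries are too few. Let $k=\max\{d+1,r\}$, $\mathbf L=\mathbf R=I$ and $W^0=0$. For $0<\alpha\le L/2$ and $\rho>0$, define
\[
x(Q)=\sqrt2\,(Q_{21},\dots,Q_{d+1,1}),\qquad Q^1=\rho\,\mathbf e_1\mathbf e_1^\top,\qquad g(Q)=F(x(Q))+\frac\alpha2\|Q-Q^1\|^2.
\]
Give every client the loss $f(W)=g(\sym W)$. The linear map $x$ has norm one on symmetric matrices. So Assumptions 1 and 2 hold with $f^\star=\inf F$, and one query to $F$ simulates one stochastic gradient.

For $Q\in\cC$, put $u=\nabla F(x(Q))$ and $\delta=\|Q-Q^1\|$. We claim that
\begin{equation}\label{embed}
\|u\|\le4\sqrt{\Gamma(Q)}+8\alpha\delta\qquad\text{whenever }\delta\le\rho/2\text{ and }\|u\|\le L\rho.
\end{equation}
In this case $Q_{11}\ge\rho/2$ and $\|Q\mathbf e_1\|\le2Q_{11}$. Let $t=1/(16c)$, and let $z\in\mathbb R^k$ equal $-tu/(\sqrt2Q_{11})$ in coordinates $2,\dots,d+1$ and zero elsewhere. Then $\|z\|\le1$. The matrix $Y=(I+z\mathbf e_1^\top)Q(I+\mathbf e_1z^\top)$ lies in $\cC$ and satisfies
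\[
x(Y)-x(Q)=-tu,\qquad\|Y-Q\|\le5Q_{11}\|z\|\le4t\|u\|.
\]
Inserting $Y$ in \eqref{gap} gives $\Gamma(Q)\ge\|u\|(\|u\|-8\alpha\delta)/16$, which implies \eqref{embed}.

Suppose that an algorithm achieves $\E g(\hat Q)\le g(Q^1)+\Delta$ and $\E\Gamma(\hat Q)\le\epsilon^2/64$ on every instance. Then $\E g(\hat Q)-\inf F\le2\Delta$. At $Q=\hat Q$, this gives $\E\delta^2\le4\Delta/\alpha$ and $\E\|u\|^2\le2L\Delta$. By Markov's inequality, the conditions in \eqref{embed} fail with probability at most $\theta=16\Delta/(\alpha\rho^2)+2\Delta/(L\rho^2)$. Therefore
\[
\E\|u\|\le\epsilon/2+16\sqrt{\alpha\Delta}+\sqrt{2L\Delta\theta}.
\]
Choose $\alpha$ small and then $\rho$ large, depending only on $L,\Delta,\epsilon$, so that the right side is at most $\epsilon$. The output $\hat x=x(\hat Q)$ then contradicts the cited bound. Since $\epsilon^2/64$ is an absolute constant times $\sigma\sqrt{L\Delta/(NT)}$, the theorem follows. \hfill$\square$

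\subsection{Proof of Theorem 3}
Consider one round. Let $H_n=2A\hat M_n$, so that $A_n=A-\eta H_n$. Put $\bar A=\frac1N\sum_nA_n$, $\bar Q=\frac1N\sum_nA_n^\top A_n$ and $Q^+=(A^+)^\top A^+$. The matrix $UV^\top$ is a contraction, so the lost part $E=\bar Q-Q^+$ is positive semidefinite.

Let $X$ be the vertical stack of the matrices $A_n/\sqrt N$. Since $X^\top X=\tilde A^\top\tilde A$, we have $X=O\tilde A$ for some $O$ with orthonormal columns. Also $\bar A=N^{-1/2}[I\ \cdots\ I]\,X$, so $\bar A$ is a contraction times $\tilde A$. With $\|\cdot\|_*$ the nuclear norm, this gives
\[
\langle\bar A,A\rangle\le\|A\tilde A^\top\|_*=\langle A^+,A\rangle.
\]
Consequently,
\begin{equation}\label{trunc}
\Tr E+\|A^+-A\|^2=\Tr\bar Q-2\langle A^+,A\rangle+\|A\|^2\le\frac1N\sum_n\|A_n-A\|^2=\frac{\eta^2}N\sum_n\|H_n\|^2.
\end{equation}
We have $\|Q^+-Q\|\le2C_A\|A^+-A\|$. Expanding $\bar Q$ and using smoothness,
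\[
g(Q^+)-g(Q)\le-\eta\Big\langle2AM,\frac1N\sum_nH_n\Big\rangle+G_A\frac{\eta^2}N\sum_n\|H_n\|^2+G_A\Tr E+2LC_A^2\|A^+-A\|^2.
\]
The conditional mean of $\frac1N\sum_nH_n$ is $2AM=\nabla_Af$. By \eqref{trunc},
\[
\E g(Q^+)\le\E g(Q)-\eta\,\E\|\nabla_Af\|^2+2\eta^2\psi\,(G_A+LC_A^2).
\]
Summing over the $T$ rounds and dividing by $\eta T$ proves the theorem. \hfill$\square$

\end{document}
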